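# Dissociation Bounds for Self-Join-Free Conjunctive Queries, One Table at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatterbauer and Suciu proved that, over a tuple-independent probabilistic database, dissociating a self-join-free conjunctive query never lowers its probability. It follows that every query plan for such a query returns an upper bound. We give a simpler proof. Once all tables but one are fixed, the probability that the query fails is a product over the tuples of the remaining table, and dissociating that table only raises the exponents in this product. The argument needs no lineage formulas, no correlation inequality and no case distinction. We also give short proofs that plans correspond to hierarchical dissociations and that the min-cut recursion lists exactly the minimal plans. Finally, the same product formula determines the order of the bounds when some tables are deterministic or satisfy functional dependencies.

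## 1 Introduction

Computing the probability of a conjunctive query over a probabilistic database is #P-hard in general [2]. A database engine can nevertheless run any query plan as if all intermediate tuples were independent. For queries without self-joins, Gatterbauer and Suciu [4] showed that the result is never too small. Their explanation is that a plan computes the exact probability of a *dissociated* query, in which some tuples have been replaced by independent copies. Their main theorem ("Upper query bounds") says that making these copies cannot lower the probability.

The shortest earlier proof that we know goes through a theorem on Boolean functions [3]. It passes to the lineage of the query, checks a condition on prime implicants, and then splits the tuples one by one, with three cases for each split. We handle a whole table at once, because the conditional probability then has a closed form. The running example of [4] shows the idea.

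**Example 1 (A dissociation changes an exponent).** Let $q \,{:}{-}\, R(x),S(x,y),T(y)$, with $R=\{a\}$, $S=\{(a,b),(a,c)\}$ and $T=\{b,c\}$. Every tuple has probability $1/2$. Draw $S$ and $T$ first, and let $N$ count the values $y$ for which both $S(a,y)$ and $T(y)$ are present. Given $N$, the query fails with probability $(1/2)^{\min(N,1)}$.

Now give $R$ an extra column $y$, so that $R(a)$ becomes two independent tuples $R^y(a,b)$ and $R^y(a,c)$. The new query fails with conditional probability $(1/2)^N$, which is no larger. Averaging over $N$, the query probability rises from $14/64$ to $15/64$. ∎

*Contributions and outline.* All results concern self-join-free conjunctive queries over tuple-independent databases.

(1) We extend the calculation of Example 1 to every query and every dissociation (Lemma 4). The main theorem, including monotonicity along the whole dissociation order, can be read off the resulting formula (Theorem 5).

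(2) We describe a dissociation by the *scopes* of its variables. This gives short proofs of the correspondence with plans (Theorem 7) and of the enumeration of minimal plans (Theorem 10).

(3) We apply the same formula to deterministic tables and functional dependencies (Section 5). Here we obtain the minimal plans by pruning a list, and do not use the modified algorithm of [4].

The theorems are due to Gatterbauer and Suciu, apart from small additions in Section 5. Our contribution is the proofs, which rely on no outside result. Section 6 compares them with earlier ones.

## 2 Technical background

### 2.1 Databases and queries

A *tuple-independent database* $D$ consists of finite tables and a probability $p(t)$ for each tuple. A random world contains each tuple $t$ independently with probability $p(t)$. A *query* is

$$q \,{:}{-}\, R_1(\mathbf x_1),\dots,R_m(\mathbf x_m),$$

where the symbols $R_i$ are distinct. Constants and repeated variables within an atom are first removed by selections. We write $\mathbb P[q]$ for the probability that $q$ holds, and identify the atoms with their indices in $[m]=\{1,\dots,m\}$.

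Each variable $x$ has a finite domain $\mathit{ADom}_x$ that contains its values in the tables. For a set $\mathbf y$ of variables, $\mathit{ADom}_{\mathbf y}$ is the product of their domains. A *valuation* $\nu$ picks a value for every variable of $q$.

It suffices to treat Boolean queries. Dissociations never add a head variable and plans never remove one. For a query with head variables we can therefore fix an answer, select the tuples that agree with it, and drop the head columns.

Let $\mathrm{at}(x)$ be the set of atoms containing $x$. A query is *hierarchical* if any two of these sets are nested or disjoint. Dalvi and Suciu [2] showed that computing $\mathbb P[q]$ takes polynomial time for hierarchical queries and is #P-hard for all others. We use this only to interpret Corollary 11.

### 2.2 Query plans

**Definition 2 (Plan).** A *plan* for $q$ is a rooted tree whose leaves are the atoms of $q$, each occurring once. An inner node is either a join $\Join[P_1,\dots,P_k]$ with $k\ge2$ unordered children, or a projection $\pi_{-\mathbf y}P$ that removes a nonempty set $\mathbf y$ of variables. Joins and projections alternate. Each variable is removed by exactly one projection, which lies above all atoms containing it.

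A projection that removes nothing is the identity, so we never write one. Given values $\alpha$ for the variables removed above a subplan, its *score* is

$$
\begin{aligned}
\mathit{score}(R_i,\alpha)&=p(\alpha(\mathbf x_i)),\\
\mathit{score}(\Join[P_1,\dots,P_k],\alpha)&=\prod_j \mathit{score}(P_j,\alpha),\\
\mathit{score}(\pi_{-\mathbf y}P,\alpha)&=1-\prod_{\mathbf b\in \mathit{ADom}_{\mathbf y}}\bigl(1-\mathit{score}(P,\alpha\cup\{\mathbf y\mapsto\mathbf b\})\bigr).
\end{aligned}
\tag{1}
$$

Here $p$ is $0$ on tuples outside the table. These are the usual extensional rules. At the root $\alpha$ is empty, and we write $\mathit{score}(P)$.

## 3 Dissociation and upper bounds

We first define dissociations (Section 3.1) and then prove the main theorem (Section 3.2).

### 3.1 Query dissociation

**Definition 3 (Dissociation [4]).** A *dissociation* $\Delta=(\mathbf y_1,\dots,\mathbf y_m)$ assigns to each atom $i$ a set $\mathbf y_i$ of variables of $q$ that do not occur in $\mathbf x_i$. It defines the query

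$$q^\Delta\,{:}{-}\,R_1^{\mathbf y_1}(\mathbf x_1,\mathbf y_1),\dots,R_m^{\mathbf y_m}(\mathbf x_m,\mathbf y_m).$$

The table $R_i^{\mathbf y_i}$ contains a *copy* $(t,\mathbf b)$ of each $t\in R_i$ for each $\mathbf b\in\mathit{ADom}_{\mathbf y_i}$. This copy has probability $p(t)$, and all copies are independent.

We write $\Delta\preceq\Delta'$ if $\mathbf y_i\subseteq\mathbf y_i'$ for all $i$. The least dissociation $\Delta_\bot=(\emptyset,\dots,\emptyset)$ gives back $q$. We call $\Delta$ *hierarchical* if $q^\Delta$ is. The *propagation score* $\rho(q)$ is the minimum of $\mathbb P[q^\Delta]$ over all hierarchical $\Delta$.

### 3.2 The failure formula

Fix $\Delta$ and an atom $i$, and draw all dissociated tables except the $i$th. Let $J$ be the resulting set of valuations that satisfy all atoms of $q^\Delta$ other than the $i$th. For $t\in R_i$, put

$$n_t=\bigl|\{\nu(\mathbf y_i):\ \nu\in J,\ \nu(\mathbf x_i)=t\}\bigr|.$$

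Thus $n_t$ counts the copies of $t$ that would make the query true.

**Lemma 4 (Failure formula).** *With the convention $0^0=1$,*

$$1-\mathbb P[q^\Delta]=\mathbb E\prod_{t\in R_i}\bigl(1-p(t)\bigr)^{n_t}.\tag{2}$$

*Proof.* Given $J$, the query fails exactly when, for every $t$, all $n_t$ of these copies are absent. The copies are independent of each other, and they are independent of $J$ because $q$ has no self-joins. ∎

**Theorem 5 (Dissociations are upper bounds).** *For every self-join-free conjunctive query and every tuple-independent database, $\Delta\preceq\Delta'$ implies $\mathbb P[q^\Delta]\le\mathbb P[q^{\Delta'}]$. In particular, $\mathbb P[q]\le\mathbb P[q^\Delta]$ for every $\Delta$.*

*Proof.* In (2), the distribution of $J$ does not depend on $\mathbf y_i$. For fixed $J$, adding variables to $\mathbf y_i$ cannot decrease any $n_t$. Hence $\mathbb P[q^\Delta]$ is nondecreasing in each of $\mathbf y_1,\dots,\mathbf y_m$. ∎

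This completes the proof of the main theorem. The formula also shows that no other comparison holds on all databases.

**Proposition 6 (The order is exact).** *If $\Delta\not\preceq\Delta'$, then $\mathbb P[q^\Delta]>\mathbb P[q^{\Delta'}]$ on some database.*

The proof is in Appendix A.

## 4 Query plans and minimal dissociations

The *scope* of a variable $x$ under $\Delta$ is the set $\{i:x\in\mathbf x_i\cup\mathbf y_i\}$. Choosing a dissociation is the same as choosing, for each $x$, a scope that contains $\mathrm{at}(x)$. The order $\preceq$ is inclusion of scopes. A dissociation is hierarchical exactly when its scopes are pairwise nested or disjoint.

### 4.1 Plans as hierarchical dissociations

For a plan $P$, let $\Delta_P$ be the dissociation in which the scope of $x$ is the set of atoms below the projection that removes $x$.

**Theorem 7 (Plans and dissociations).** *The map $P\mapsto\Delta_P$ is a bijection from the plans for $q$ to its hierarchical dissociations. On every database, $\mathit{score}(P)=\mathbb P[q^{\Delta_P}]$.*

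*Proof.* (a) *Bijection.* The leaf sets of subtrees are nested or disjoint, so $\Delta_P$ is hierarchical.

Conversely, let $\Delta$ be hierarchical. Its scopes, the singletons and $[m]$ form a tree under inclusion. Place atom $i$ at $\{i\}$ and a join at every other set. Directly above each scope, insert the projection that removes the variables with that scope. This gives a plan $P$ with $\Delta_P=\Delta$.

The plan is unique. In any plan, every join other than the root lies directly below a projection. So the leaf sets of the joins are exactly the non-singleton sets among the scopes and $[m]$. These sets determine the joins, and the scopes determine the projections.

(b) *Score.* Turn $P$ into a sentence by writing $\wedge$ for each join, $\exists\mathbf y$ for each $\pi_{-\mathbf y}$, and the dissociated atom for each leaf. By the definition of $\Delta_P$, each atom contains exactly the variables quantified above it. Moving the quantifiers to the front gives $q^{\Delta_P}$.

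Now leave the quantifiers in place and expand each $\exists\mathbf y$ into a disjunction over $\mathit{ADom}_{\mathbf y}$. A leaf of the expansion is specified by an atom and values for the variables quantified above it. Different leaves therefore name different dissociated tuples. Hence the arguments of each $\wedge$ and each $\vee$ are independent, and the probability of the sentence is computed by the rules (1). ∎

Theorems 5 and 7 together give the bound for plans.

**Corollary 8 (Plans are upper bounds).** *Every plan $P$ for $q$ satisfies $\mathbb P[q]\le\mathit{score}(P)$.*

**Example 9 (Example 1 cont.).** In the plan $\pi_{-y}\Join[T,\pi_{-x}\Join[R,S]]$, the projection on $y$ lies above $R$. So $R$ is dissociated on $y$, and the score is $15/64$. The plan $\pi_{-x}\Join[R,\pi_{-y}\Join[S,T]]$ dissociates $T$ on $x$. Since $x$ has only one value here, its score is the exact probability $14/64$. ∎

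### 4.2 Listing the minimal plans

Call a plan $P$ *minimal* if $\Delta_P$ is minimal among the hierarchical dissociations. For a set $Y$ of variables, let $q-Y$ be the query with these variables deleted. Its *components* are the groups of atoms connected through the remaining variables. We call $Y$ a *cut* if $q-Y$ has at least two components, and a *min-cut* if in addition no proper subset of $Y$ is a cut.

We let $\emptyset$ be the min-cut of a disconnected query. The connected and disconnected cases of Algorithm 1 in [4] then merge into one:

> **$\mathrm{MP}(q)$.** If $m=1$, return the only plan for $q$. Otherwise return all plans
> $$\pi_{-Y}\Join[P_1,\dots,P_k],$$
> where $Y$ is a min-cut, $q_1,\dots,q_k$ are the components of $q-Y$, and $P_j\in\mathrm{MP}(q_j)$. The columns in $Y$ are carried through the $P_j$, and $\pi_{-\emptyset}$ is omitted.

**Theorem 10 (Minimal plans).** *$\mathrm{MP}(q)$ is exactly the set of minimal plans for $q$.*

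*Proof.* We use induction on $m$. For $m=1$ there is only one dissociation, so let $m\ge2$.

For hierarchical $\Delta$, let $Y_\Delta$ be the set of variables with scope $[m]$. It is a cut, because the children of the topmost join in the plan of $\Delta$ share no other variable.

Say that $\Delta$ *splits at* a cut $Y$ if $Y_\Delta=Y$ and every other scope lies within one component of $q-Y$. Such a $\Delta$ amounts to one hierarchical dissociation for each component, which we call its *parts*. Two dissociations that split at $Y$ are compared part by part. The plan $\pi_{-Y}\Join[P_1,\dots,P_k]$ has parts $\Delta_{P_1},\dots,\Delta_{P_k}$. It therefore suffices to show that $\Delta$ is minimal if and only if it splits at a min-cut into minimal parts.

Let $\Delta$ be minimal, and choose a min-cut $Y\subseteq Y_\Delta$. For each $x\notin Y$, intersect the scope of $x$ with the component of $q-Y$ that contains $\mathrm{at}(x)$. The scopes remain nested or disjoint. The result lies below $\Delta$, so it equals $\Delta$. Thus $\Delta$ splits at $Y$. Its parts are minimal, since lowering a part would lower $\Delta$.

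Conversely, let $\Delta$ split at a min-cut $Y$ into minimal parts, and let $\Delta'\preceq\Delta$ be hierarchical. The cut $Y_{\Delta'}$ is contained in $Y$, so it equals $Y$. Hence $\Delta'$ also splits at $Y$. Its parts lie below those of $\Delta$, so $\Delta'=\Delta$. ∎

**Corollary 11 (Propagation score).** *On every database,*

$$\mathbb P[q]\le\rho(q)=\min_{P\in\mathrm{MP}(q)}\mathit{score}(P).$$

*Moreover, $\mathrm{MP}(q)$ consists of a single plan if and only if $q$ is hierarchical. In that case $\rho(q)=\mathbb P[q]$.*

*Proof.* Every hierarchical dissociation lies above a minimal one, so the display follows from Theorems 5, 7 and 10. If $q$ is hierarchical, then $\Delta_\bot$ is the only minimal one.

For the converse, let $\Delta^i$ add nothing to atom $i$ and all missing variables to every other atom. Each of its scopes is $[m]$ or $[m]\setminus\{i\}$, so it is hierarchical. A unique minimal hierarchical dissociation lies below every $\Delta^i$, so it is $\Delta_\bot$. Hence $q$ is hierarchical. ∎

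By the dichotomy in Section 2.1, the queries with more than one minimal plan are #P-hard, and those with a single minimal plan are in polynomial time.

## 5 Schema knowledge

Suppose that the schema declares some tables *deterministic*, meaning that all their tuples have probability $1$. The other tables are called *probabilistic*. Suppose also that the schema declares functional dependencies (FDs), each satisfied by one table of $D$. Head variables, once fixed, are deleted from the FDs.

Let $\mathbf x^+$ be the closure of $\mathbf x$ under all the FDs. Following [4], define

$$\Delta\preceq^p\Delta'\iff(\mathbf x_i\cup\mathbf y_i)^+\subseteq(\mathbf x_i\cup\mathbf y_i')^+\ \text{ for every probabilistic }R_i.$$

In formula (2), a deterministic table makes the size of a positive exponent irrelevant. Adding a functionally determined column leaves the exponents unchanged. These two observations lead to the following result, proved in Appendix B together with its corollary.

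**Theorem 12 (The order under a schema).** *We have $\Delta\preceq^p\Delta'$ if and only if $\mathbb P[q^\Delta]\le\mathbb P[q^{\Delta'}]$ on every database that obeys the schema.*

Call two dissociations *equivalent* if each is below the other in $\preceq^p$. To *prune* $\mathrm{MP}(q)$, keep one plan from each equivalence class that is $\preceq^p$-minimal within this list. Pruning does not look at the data.

**Corollary 13 (Minimal plans under a schema).** *The pruned list has exactly one plan from each $\preceq^p$-minimal class of hierarchical dissociations. On every database that obeys the schema, its least score is $\rho(q)$. It consists of one plan if and only if some hierarchical $\Delta$ has $\mathbf y_i\subseteq\mathbf x_i^+$ for all probabilistic $R_i$. In that case the plan computes $\mathbb P[q]$.*

We make no hardness claim under schema knowledge. We also do not prove the modified algorithm of [4], which aims to avoid generating the discarded plans. Read literally, its stopping rule needs repair: when at most one table is probabilistic, it joins all tables and then projects. Take the query $R(x),S(x,y)$ with a deterministic table $S=\{(a,b),(a,c)\}$, and let $R=\{a\}$ with $p(a)=1/2$. The rule gives $3/4$, whereas $\rho(q)=\mathbb P[q]=1/2$.

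## 6 Related work

*Earlier proofs of the bound.* The appendix of [4] proves the main theorem by splitting one Boolean variable into two, comparing two inclusion–exclusion expansions, and inducting on the number of splits.

The closest and shortest earlier proof combines the lineage translation of [4] with Proposition 4.4 and Theorem 4.8 of [3]. For each tuple in turn, it conditions on everything except the copies of that tuple. The remaining formula is false, true, or a disjunction of copies. We owe the idea of conditioning to this proof, and the underlying fact is the same: several independent chances are at least as good as one.

The simplification comes from leaving an entire table random. The query cannot then be true without that table's help, and all remaining possibilities are covered by the single product (2). Each step stays within the class of query dissociations. The Boolean notion of dissociation, its side condition on prime implicants, and the tuple-by-tuple sequence of formulas are no longer needed. The same product also covers deterministic tables and FDs. The results of [3] apply to more general Boolean functions and include lower bounds, which we do not treat.

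*Percolation and correlation inequalities.* Changing the dependence structure one element at a time is a classical method in percolation, notably in McDiarmid's work [9]. Theorem 5 also follows from the domination theorem for lifts of Martineau, Poudevigne-Auboiron and Rax [8, Corollary 2.4], by lifting one satisfying valuation. Their theorem is stronger and has a longer proof by coupling. Corollary 8 alone can be obtained by applying Harris's inequality [6] at each projection of the plan. Lemma 4 needs none of these tools.

*Plans and schemas.* The independence argument in Theorem 7(b) is the one behind the safe plans of Dalvi and Suciu [2]. Makhija and Gatterbauer [7] describe plans by variable elimination orders, a view close to our scopes. The link between min-cuts and minimal plans is from [4], and Theorem 10 is a compact version of that argument. The use of closures under FDs comes from [10]. SlimShot [5] samples some tables and evaluates the rest exactly, which is an algorithmic relative of (2).

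## 7 Conclusions and outlook

For self-join-free conjunctive queries over tuple-independent databases, the dissociation bound follows from one formula in which dissociating a table affects only the exponents. The bound for plans follows because a plan, read as a sentence over the dissociated tables, mentions each tuple at most once.

The absence of self-joins is essential to the formula, since it makes $J$ independent of the remaining table. It would be interesting to know which queries with self-joins admit a similar expression.

## Appendix A. Section 3.2: Proof that the order is exact

The database below is a variant of the one in [4]. It has the two-row form familiar from the completeness proof for Armstrong's axioms [1].

*Proof of Proposition 6.* Choose $i$ such that $\mathbf y_i$ is not contained in $C=\mathbf x_i\cup\mathbf y_i'$. Let $\nu_0$ be $0$ on all variables. Let $\nu_1$ be $0$ on $C$ and $1$ elsewhere. Set $R_j=\{\nu_0(\mathbf x_j),\nu_1(\mathbf x_j)\}$ for every $j$, and take as domains the values that occur.

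The table $R_i$ has a single tuple $t$. Give it probability $1/2$, and give all other tuples probability $1$. Under either dissociation, $J$ contains $\nu_0$ and $\nu_1$.

Under $\Delta$ we have $n_t\ge2$, because $\nu_0(\mathbf y_i)\ne\nu_1(\mathbf y_i)$. Under $\Delta'$ we have $n_t=1$, because every variable in $C$ has domain $\{0\}$. Formula (2) gives $\mathbb P[q^\Delta]\ge3/4>1/2=\mathbb P[q^{\Delta'}]$. ∎

## Appendix B. Section 5: Proofs for schema knowledge

*Proof of Theorem 12.* Suppose $\Delta\preceq^p\Delta'$. We replace $\mathbf y_i$ by $\mathbf y_i'$ for one $i$ at a time, and check in (2) that the query probability does not decrease.

If $R_i$ is deterministic, the factor $0^{n_t}$ depends only on whether $n_t=0$. This does not depend on $\mathbf y_i$.

If $R_i$ is probabilistic, consider the valuations $\nu\in J$ with $\nu(\mathbf x_i)=t$. Each of them maps every atom of $q$ to a tuple of $D$. Since $D$ satisfies the FDs, two of them agree on $\mathbf x_i\cup\mathbf y_i$ exactly when they agree on $(\mathbf x_i\cup\mathbf y_i)^+$. Thus $n_t$ counts their distinct restrictions to this closure, and it cannot decrease when the closure grows.

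Now suppose $\Delta\not\preceq^p\Delta'$. Then some probabilistic $R_i$ has $\mathbf y_i\not\subseteq C$, where $C=(\mathbf x_i\cup\mathbf y_i')^+$. Use the database of Appendix A with this $C$. It satisfies the FDs, because $\nu_0$ and $\nu_1$ agree exactly on the closed set $C$. Only $R_i$ has an uncertain tuple, so the database obeys the schema. As before, $\mathbb P[q^\Delta]>\mathbb P[q^{\Delta'}]$. ∎

*Proof of Corollary 13.* By Theorem 10, every hierarchical dissociation lies above one from $\mathrm{MP}(q)$ in $\preceq$, and hence in $\preceq^p$. So the minimal classes within $\mathrm{MP}(q)$ are the minimal classes of all hierarchical dissociations. By Theorems 7 and 12, the least score in the pruned list is $\rho(q)$.

Suppose that a hierarchical $\Delta$ has $\mathbf y_i\subseteq\mathbf x_i^+$ for all probabilistic $R_i$. Then $\Delta$ is equivalent to $\Delta_\bot$. Its class is therefore the only minimal one, and a plan from this class has score $\mathbb P[q]$.

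Conversely, suppose that only one class is minimal, and let $\Delta$ belong to it. Then $\Delta\preceq^p\Delta^i$ for each dissociation $\Delta^i$ from the proof of Corollary 11. This gives $\mathbf y_i\subseteq\mathbf x_i^+$ for every probabilistic $R_i$. ∎
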